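# The Exact Worst-Case Cost of Separation for Finite-Field Channels in Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Ray et al. showed that separation and linear codes are optimal when two correlated sources are sent losslessly over an isolated finite-field additive multiple access channel with input-independent noise. We place such a channel, with $K$ transmitters and capacity $C>0$, inside an arbitrary finite-alphabet memoryless network with i.i.d. sources and per-letter distortion demands. We call a design separated if the channel decoder reliably outputs some deterministic function of the channel encoders' inputs. The designer may choose the function.

We determine exactly how much faster the channel must run, in the worst case, for separated designs to match joint ones. The factor is $r_K/C$, where $r_K$ is a single-letter function of the noise. A linear code common to all transmitters attains this factor, and no other channel codes do better. For $K\ge2$, separation is free in every network if and only if the noise is a generalized erasure. For two binary transmitters and crossover probability $p<1/2$, the factor is $\big(1-h(\frac{1-\sqrt{1-2p}}2)\big)/(1-h(p))$. We also find the exact factor for erasure broadcast channels with any number of receivers and any dependence between their erasures.

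## 1 Introduction

Suppose that two transmitters hold independent fair bits and share a channel that outputs the binary sum of its inputs and a Bernoulli($p$) noise bit. If the receiver wants both bits, nothing is lost by first making the channel reliable. Now suppose that the receiver is a relay, and that the nodes behind it need only an estimate of the sum. Uncoded transmission supplies an estimate with error probability $p$ in one channel use. It is no longer clear that a design which removes the noise can keep up.

The first situation is covered by the main result of Ray, Effros, Médard, Koetter, Ho, Karger and Abounadi [1, Theorems 9–13]. They prove that separation holds, and that linear codes are optimal, for additive multiple access channels with input-independent errors or erasures. Their channel stands alone, and its receiver recovers both sources. They also show by example that results for isolated channels need not survive when channels are connected. This paper determines how much survives when the restrictions on topology and demands are removed.

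Inside a network, separation has to be defined with care. Nazer and Gastpar [4] showed that decoding the $K$ transmitters' messages individually can cost a factor of $K$, even on a noiseless adder. We therefore let the channel decoder recover any deterministic function of the messages. We require only that it remove the channel noise before the source and network codes see its output. The *cost of separation* is the least speed-up of the channel that lets such designs match joint designs in every network.

For additive multiple access channels, Theorem 1 gives this cost exactly, for every finite field, number of transmitters and input-independent memoryless noise with positive capacity. The answer depends on how well the noise splits into $K$ conditionally independent summands of large entropy. For erasures the cost is 1, so the erasure case of [1] extends, in our sense of separation, to all networks and demands. For binary errors with $0<p<1/2$ and $K\ge2$, the cost exceeds 1. At $p=0.11$ it is about $1.36$ for two transmitters and increases to about $1.56$ as $K$ grows. Theorem 3 explains why no loss appears in [1]: there is none when the receiver is a sink that can recover the sum of the channel inputs.

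For erasure broadcast channels, Theorem 6 gives the cost in closed form. It shows that the loss in [1, Example 2] is the largest that any network can produce from the channel in that example.

These are worst-case results, and a particular network may lose less. Lossless demands are measured by symbol error rate throughout.

Section 2 defines the cost of separation. Section 3 reviews earlier work and fixes the channel model. Sections 4 and 5 treat multiple access and broadcast channels. Section 6 considers networks built from several channels and concludes.

## 2 Separation for a channel inside a network

### 2.1 Joint codes

A *problem* containing a channel $W$ consists of the following.

- A memoryless network with finitely many nodes and finite alphabets. Its transition law is the product of $W$ and an arbitrary law for the remaining inputs and outputs. Cycles are allowed.
- An i.i.d. sequence of finite-valued source vectors, independent of the channel noise. Each node observes one component, and the components may be dependent.
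- Finitely many demands. Each specifies a node, a finite reconstruction alphabet, a bounded per-letter distortion function of the source vector and the reconstruction, and a target value. A *lossless* demand has Hamming distortion and target 0.
- A number $\kappa>0$ of time steps per source symbol.

A code handles $m$ source symbols in $n$ time steps. Each node's channel inputs are deterministic functions of its source block and its earlier outputs. Its reconstructions are functions of its source block and all its outputs. The problem is *feasible* if, for every $\delta>0$, some code has $n\le(1+\delta)\kappa m$ and all expected distortions at most $\delta$ above their targets.

### 2.2 Separated codes

With *expansion* $\rho$, the channel $W$ can be used $\lfloor\rho t\rfloor$ times in the first $t$ time steps. The rest of the network is unchanged.

A *separated code* divides the uses of $W$ into consecutive frames. Before frame $f$, transmitter $k$ passes an index $A_{k,f}$ from an arbitrary finite set to its channel encoder. This index determines its inputs to $W$ during the frame. After the frame, a channel decoder maps the frame's outputs of $W$ to an index $\hat G_f$. The rest of the code sees only $\hat G_f$. The code has *defect* at most $\delta$ if there are deterministic maps $g_f$ with

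$$\Pr\big(\hat G_f\ne g_f(A_{1,f},\dots,A_{K,f})\text{ for some }f\big)\le\delta .$$

If $W$ has several receivers, each has its own decoders and maps, and the event covers all receivers.

Taking $g_f$ to be the identity gives conventional multiple access coding. Taking it to be a sum gives computation coding [4]. All other choices are allowed too, and they may depend on the problem.

A problem is *separately feasible with expansion* $\rho$ if, for every $\delta>0$, a separated code with that expansion and defect at most $\delta$ meets the conditions of Section 2.1. The **cost of separation** is

$$\rho^*(W)=\inf\{\rho:\text{ every feasible problem containing }W\text{ is separately feasible with expansion }\rho\}.$$

### 2.3 A sufficient criterion

An *imitation* of $N$ uses of $W$ is a one-frame scheme in which the terminals may use shared and private randomness. The transmitters map their length-$N$ input blocks to indices. The receivers map their decoded indices to length-$N$ output blocks.

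We call $W$ *imitable with expansion* $\rho$ if, for every $\eta>0$, there are imitations using $W$ at most $(1+\eta)\rho N$ times for which two quantities tend to 0 as $N\to\infty$, uniformly in the input blocks. The first is the defect. The second is the total variation distance between the law of the output blocks and the law given by $W^N$.

**Lemma 1** *Suppose that a feasible problem contains mutually independent channels $W_1,W_2,\dots$, imitable with expansions $\rho_1,\rho_2,\dots$. Then the problem is separately feasible on all these channels simultaneously, with these expansions.*

*Proof:* Fix $\delta$ and a code as in Section 2.1. Run $N$ copies of it on independent source blocks, in $n$ rounds of $\lceil(1+\eta)N\rceil$ time steps each. At the start of round $t$, each node computes its time-$t$ inputs for all copies. Each $W_i$ carries these by its imitation, with fresh randomness. The rest of the network carries them in the first $N$ steps of the round.

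Given the past, the outputs of a round have the correct law up to a total variation error $\tau_N\to0$. The whole experiment is therefore within $n\tau_N$ of $N$ independent runs of the original code. With probability tending to 1, no channel decoder errs and every empirical distortion is at most $2\delta$ above its target. Some fixed value of the terminals' randomness gives at least the same probability. Fixing it yields a deterministic separated code. The distortions are bounded and $\delta,\eta$ are arbitrary, so the claim follows. □

## 3 Background and Preliminaries

### 3.1 Background

Elias [2] showed that linear codes achieve capacity on binary erasure and symmetric channels. Körner and Marton [3] introduced the use of one linear code at several encoders to convey a sum. Nazer and Gastpar [4, 5] used this idea to turn a noisy finite-field multiple access channel into a reliable adder, and found the multicast capacity of networks of such channels. The separation theorem of [1] has been proved for stationary ergodic sources and noise [6]. Noiseless linear networks with many sources and one destination are treated in [7]. All these results concern particular demands.

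For arbitrary demands, the closest work is the network equivalence theory of Koetter, Effros and Médard [8]. They show that a point-to-point channel can be replaced by a bit pipe in any network. Extensions to dependent sources and distortion appear in [9, 10]. For multiple access and broadcast channels, [8] gives upper and lower bit-pipe models that do not coincide in general. The proof of Lemma 1 is their stacking argument.

Our imitation scheme combines known ideas. Quantizing with a common linear code in order to describe a sum appears in [11, 12], and structured codes are used for distributed simulation in [15]. Sampling conditionally on a hash value is the method of [16], and its analysis is the leftover hash lemma [17]. Simulation of multiple access channels is studied in [13, 14]. Kurri et al. [14] prove a matching converse over separate noiseless links for conditionally independent sources, and our final single-letter step is of the same kind. The rate bound in our broadcast converse is that of priority encoding transmission [18, 19].

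What we add is the exact worst-case cost against all decodable functions. The main step is Lemma 4, which reduces any function decoded from the noisy sum to separate descriptions of the transmitters' data.

### 3.2 Preliminaries

Logarithms are to base 2, and $h$ is the binary entropy function. An *additive multiple access channel* has inputs $X_1,\dots,X_K\in\mathbb F_q$ and output

$$(Y,S),\qquad Y=X_1+\dots+X_K+Z .$$

The pairs $(Z,S)\in\mathbb F_q\times\mathcal S$ are i.i.d. with law $P$, independent of the inputs, and $\mathcal S$ is finite. We assume that the capacity

$$C=\log q-H(Z|S)$$

is positive. Constant $S$ gives the additive noise model of [1]. An erasure is a state in which $Z$ is uniform. This differs from an erasure symbol only by private randomness at the receiver, which can be fixed as in Lemma 1.

**Lemma 2** ([2, 4]) *For $R<C$, there are linear codes of length $b$ and dimension $a=\lfloor bR/\log q\rfloor$ with the following property. If all transmitters use the code, the receiver recovers the sum of their messages, with maximal error probability tending to 0 as $b\to\infty$.*

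*Proof:* Let $0<\eta<C-R$. Given $S^b$, the noise lies with high probability in a set of at most $2^{b(H(Z|S)+\eta)}$ vectors. Under a uniform $(b-a)\times b$ parity check matrix, two distinct vectors have the same syndrome with probability $q^{a-b}$. Hence some matrix identifies the noise with vanishing error. Use an $a$-dimensional subspace of its kernel. The sum of the codewords is the codeword of the sum, and the error event depends only on the noise. □

When we consider codes that meet a problem's conditions to within $\delta$, $o(1)$ denotes a term that tends to 0 with $\delta$, uniformly in the block lengths. All problems in our converses have $\kappa=1$. If a block $M$ of a source with entropy $H$ is reconstructed with Hamming distortion $o(1)$, Fano's inequality applied to each letter gives

$$I(M;\hat M)\ge n(H-o(1)).\tag{1}$$

## 4 Multiple Access Networks

### 4.1 The cost of separation

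A *$K$-splitting* of $P$ consists of a finite-valued variable $Q$ and variables $Z_1,\dots,Z_K\in\mathbb F_q$ and $S$ such that:

- $S$ is a function of $Q$;
- $Z_1,\dots,Z_K$ are conditionally independent given $Q$;
- $(Z_1+\dots+Z_K,S)$ has law $P$.

Define

$$\Gamma_K(P)=\max_{K\text{-splittings}}\ \frac1K\sum_{k=1}^K H(Z_k|Q),\qquad r_K=\log q-\Gamma_K(P).$$

Each value of $Q$ specifies a state and $K$ laws on $\mathbb F_q$. The attainable pairs of a law $P$ and an average entropy thus form the convex hull of a compact set in finite dimension. Hence the maximum is attained and $\Gamma_K$ is upper semicontinuous. Every splitting satisfies

$$H(Z_k|Q)\le H(Z_1+\dots+Z_K|Q)\le H(Z|S),\tag{2}$$

so $r_K\ge C$.

**Theorem 1** *For every additive multiple access channel $W$ with $K$ transmitters and capacity $C>0$,*

$$\rho^*(W)=\frac{r_K}{C}.$$

*More precisely:*

*(a) Every feasible problem containing $W$ is separately feasible with expansion $r_K/C$. It suffices to use one linear channel code at all transmitters and to decode the sum.*

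*(b) There is a feasible problem with independent sources and lossless demands that is not separately feasible with any smaller expansion.*

We prove the two parts in the next two subsections.

### 4.2 Linear Channel Coding

In our imitation, transmitter $k$ adds its own share $Z_k$ of the noise to its input. It chooses this share so that the result falls in a prescribed coset of a common subspace. The sum then lies in a known coset, and only its position in that coset has to be sent.

**Lemma 3** *Let $R>r_K$. For large $N$, transmitters with shared randomness can map arbitrary blocks $x_k\in\mathbb F_q^N$ to vectors in $\mathbb F_q^a$, with $a\log q\le NR$, so that the following holds. From the sum of these vectors and the shared randomness, the receiver produces an output whose total variation distance from $W^N(\cdot|x_1,\dots,x_K)$ tends to 0, uniformly in the blocks.*

*Proof:* See Appendix 1. □

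*Proof of Theorem 1(a):* Given $\eta>0$, choose $r_K<R<(1+\eta)r_K$. By Lemma 2, the sum required in Lemma 3 can be delivered in at most $(1+\eta)Nr_K/C$ channel uses. Thus $W$ is imitable with expansion $r_K/C$, and Lemma 1 applies. □

### 4.3 Arbitrary Channel Codes

A separated code could try to decode a nonlinear function, such as a good quantization of the sum of the data. The following lemma limits every such attempt when the transmitters' data are independent.

**Lemma 4** *Let $M_1,\dots,M_K$ be independent and finite-valued, and let transmitter $k$ send $X_k(M_k)\in\mathbb F_q^b$. Suppose that a function $g(M_1,\dots,M_K)$ is decoded with error probability at most $\delta$. Then a finite-valued variable $V$ can be generated from $(M_1,\dots,M_K)$, using fresh randomness, so that:*

1. *$M_1,\dots,M_K$ are conditionally independent given $V$;*
2. *$I(M_k;V)\le bC$ for each $k$;*
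3. *$\Pr(g(M_1,\dots,M_K)\ne\gamma(V))\le2K\delta$ for some function $\gamma$.*

*Proof:* Draw one state block $S^b$. Given $S^b$, draw $K$ independent noise blocks $Z^{(1)},\dots,Z^{(K)}$, each with the channel's conditional law. Put $V_k=X_k(M_k)+Z^{(k)}$. For each $k$, draw $M_k'$ afresh from the conditional law of $M_k$ given $(V_k,S^b)$. Let

$$V=(S^b,V_1,\dots,V_K,M_1',\dots,M_K').$$

Given $S^b$, the triples $(M_k,V_k,M_k')$ are independent. This gives property 1. It also gives

$$I(M_k;V)=I(M_k;V_k|S^b)=H(V_k|S^b)-bH(Z|S)\le bC .$$

For property 3, we replace the messages one at a time. Define

$$M^{(k)}=(M_1',\dots,M_k',M_{k+1},\dots,M_K),\qquad Y^{(k)}=V_k+\sum_{j<k}X_j(M_j')+\sum_{j>k}X_j(M_j).$$

Given $S^b$, the pair $(M_j',V_j)$ has the same law as $(M_j,V_j)$, for every $j$. Therefore both $(M^{(k-1)},Y^{(k)},S^b)$ and $(M^{(k)},Y^{(k)},S^b)$ have the true joint law of messages and channel outputs. The decoder applied to $(Y^{(k)},S^b)$ thus equals each of $g(M^{(k-1)})$ and $g(M^{(k)})$ with probability at least $1-\delta$. These two values differ with probability at most $2\delta$. Sum over $k$ and take $\gamma(V)=g(M^{(K)})$. □

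To prove Theorem 1(b), we build a network whose lossless demands force the receiver of $W$ to reproduce the statistics of the channel noise. Lemma 4 turns any separated code for this network into a splitting. The details are in Appendix 1.

### 4.4 When separation is free

Call the noise a *generalized erasure* if, for each state $s$ of positive probability, the law of $Z$ given $S=s$ is uniform on a coset of an additive subgroup of $\mathbb F_q$. Over a prime field, this says that each output either reveals the sum of the inputs or erases it.

**Theorem 2** *For an additive multiple access channel with $K\ge2$ and $C>0$, we have $\rho^*(W)=1$ if and only if the noise is a generalized erasure. In that case every feasible problem is separately feasible with expansion 1, using linear channel codes.*

*Proof:* See Appendix 2. □

For other noise, separation remains free in the following class of problems.

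**Theorem 3** *Consider a problem containing an additive multiple access channel with $C>0$ whose receiver has no channel inputs. Suppose that, for every $\delta>0$, some code meets the conditions of Section 2.1 and also lets this receiver recover the block $X_1^n+\dots+X_K^n$ with error probability at most $\delta$. Then the problem is separately feasible with expansion 1, using linear channel codes.*

*Proof:* See Appendix 2. □

The setting of [1, Theorems 9–13] satisfies the hypothesis, since a receiver that decodes both sources knows both channel inputs. Theorem 3 also allows side information at the receiver and an arbitrary network around the transmitters.

### 4.5 Many transmitters and binary channels

The cost stays bounded as $K$ grows. Let $\Gamma_\infty(P)$ be the maximum of $H(Z|Q)$ over finite-valued $Q$ such that $S$ is a function of $Q$ and $Z$ is uniform on a coset of an additive subgroup given each value of $Q$. Put $r_\infty=\log q-\Gamma_\infty(P)$.

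**Theorem 4** *For every noise law $P$, the sequence $r_K$ is nondecreasing and converges to $r_\infty$. If $q$ is prime, then*

$$r_\infty=\Big(1-q\sum_s\min_zP(z,s)\Big)\log q .$$

*Proof:* See Appendix 2. □

For the binary field, the optimization can be solved for every $K$. For $0\le t\le1$, define

$$\varphi(t)=1-h\Big(\frac{1-t}2\Big)=\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)\ln2}.\tag{3}$$

Let $\psi_K$ be the largest convex function on $[0,1]$ lying below $x\mapsto\varphi(x^{1/K})$.

**Theorem 5** *Let $q=2$ and $\theta_s=|1-2\Pr(Z=1|S=s)|$. Then*

$$r_K=E[\psi_K(\theta_S)],\qquad \psi_2(x)=\varphi(\sqrt x),\qquad r_K-C\le\log\tfrac54 .$$

*The constant $\log\frac54$ is the best one valid for all $K$ and $P$. In particular, suppose that outputs are erased with probability $\epsilon<1$ and otherwise flipped with probability $p<1/2$. Then, for $K=2$,*

$$\rho^*(W)=\frac{1-h\big(\frac{1-\sqrt{1-2p}}2\big)}{1-h(p)}\ \ge\ \frac1{1-2p},$$

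*and $\rho^*(W)\to(1-2p)/(1-h(p))$ as $K\to\infty$.*

*Proof:* See Appendix 2. □

Thus the extra capacity that a binary channel needs is always below $0.322$ bit per time step. The ratio, however, is unbounded as $p\to1/2$.

## 5 Broadcast Networks

An *erasure broadcast channel* has one input in $\mathbb F_q$ and $L$ receivers. At each use, a random set $\mathcal I\subseteq\{1,\dots,L\}$ of receivers gets the input and the others get an erasure. The sets are i.i.d. and independent of the input, with an arbitrary law. Put $c_\ell=\Pr(\ell\in\mathcal I)$, and number the receivers so that $c_1\ge\dots\ge c_L$. Let

$$\pi_\ell=\Pr(\mathcal I\neq\emptyset,\ \max\mathcal I=\ell).$$

**Theorem 6** *For every erasure broadcast channel with $c_L>0$,*

$$\rho^*(W)=\sum_{\ell=1}^L\frac{\pi_\ell}{c_\ell}.$$

*Time-sharing between linear codes attains this expansion. A single-source lossless multicast problem requires it.*

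*Proof:* See Appendix 3. □

Since $\pi_L=c_L$, the cost is 1 exactly when all receivers see the same erasures. For two receivers with physically degraded erasures, it is $2-c_2/c_1$. For two receivers with independent erasures of probability $\epsilon$, it is $1+\epsilon$. This is the ratio $(1-\epsilon^2)/(1-\epsilon)$ of the two rates in [1, Example 2].

## 6 End-to-End Coding and Conclusions

### 6.1 End-to-End Coding

The costs of different channels do not compound. The achievability proofs of Theorems 1 and 6 construct imitations, so Lemma 1 gives the following.

**Corollary 1** *Suppose that a feasible problem contains several mutually independent channels of the types in Theorems 1 and 6. All of them can be separated at once by linear codes, each with its own expansion $\rho^*$. Multiple access channels with generalized erasures need no expansion.*

The network used for Theorem 1(b) contains one channel that is not additive. The loss does not depend on such a channel being present.

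**Theorem 7** *Let $W$ be binary with $K\ge2$, erasure probability $\epsilon<1$ and crossover probability $0<p<1/2$. There are a number $\rho_0>1$ and a feasible problem containing $W$ that is not separately feasible with any expansion below $\rho_0$. In this problem the sources are independent, the demands are lossless, and every other channel output is a binary sum of inputs, possibly with independent additive noise.*

*Proof:* See Appendix 4. □

### 6.2 Conclusions

For the two channel families studied here, linear codes are the best way to remove noise in the worst case over networks, and Theorems 1 and 6 give the cost of removing it. For multiple access channels, a common field and input-independent noise make separation free in every network only when the noise is a generalized erasure. We have not determined whether the full factor $r_K/C$ is needed when every channel in the network must be additive. Theorem 7 shows that some loss remains in the binary case.

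## Appendix 1

**Proof of Lemma 3:**

Take an optimal splitting and write $\Gamma=\Gamma_K(P)$. Apply a uniformly random cyclic shift to the indices of $Z_1,\dots,Z_K$ and include the shift in $Q$. Then $H(Z_k|Q)=\Gamma$ for every $k$. Choose $0<\eta<R-r_K$, and put

$$d=\max\{0,\lfloor N(\Gamma-\eta)/\log q\rfloor\},\qquad a=N-d .$$

Then $a\log q\le NR$ for large $N$.

The shared randomness has three independent parts: an i.i.d. block $Q^N$, a uniform invertible $N\times N$ matrix $F$, and independent uniform vectors $D_1,\dots,D_K\in\mathbb F_q^d$. Let $F_0$ be the first $d$ rows of $F$ and $F_1$ the other $a$ rows. Write $\mu_k=\prod_iP_{Z_k|Q}(\cdot|Q_i)$.

Transmitter $k$ computes $\sigma_k=D_k-F_0x_k$. It samples $z_k$ from $\mu_k$ conditioned on $F_0z_k=\sigma_k$. If this event has probability zero, it takes any solution. It sends $F_1(x_k+z_k)$.

The receiver knows $F_0\sum_k(x_k+z_k)=\sum_kD_k$, and it obtains $F_1\sum_k(x_k+z_k)$. It inverts $F$ and outputs $\sum_kx_k+\sum_kz_k$, together with the states determined by $Q^N$.

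Compare this with an ideal experiment. There, given $(Q^N,F)$, the $z_k$ are independent with laws $\mu_k$, and $\sigma_k=F_0z_k$. In the ideal experiment, $\sum_kz_k$ and the states have exactly the law $P^N$. The two experiments have the same conditional law of the $z_k$ given $(Q^N,F,\sigma_1,\dots,\sigma_K)$. In the real one, the $\sigma_k$ are independent and uniform given $(Q^N,F)$, whatever the inputs are. It therefore suffices to prove that

$$E\,\|F_0\mu_k-u\|_1\to0\quad\text{for each }k,\tag{4}$$

where $u$ is uniform on $\mathbb F_q^d$ and $F_0\mu_k$ is the image measure. This is trivial if $d=0$, so assume $d>0$.

Let $\nu$ be the restriction of $\mu_k$ to the vectors of probability at most $2^{-N(\Gamma-\eta/2)}$. By the law of large numbers, its mass $|\nu|$ tends to 1 in expectation. For $w\ne0$ we have $\Pr(F_0w=0)\le q^{-d}$. Expanding the square, for fixed $Q^N$,

$$E_F\big\|F_0\nu-|\nu|u\big\|_2^2\le\sum_z\nu(z)^2\le2^{-N(\Gamma-\eta/2)}.$$

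By the Cauchy–Schwarz inequality,

$$E_F\big\|F_0\nu-|\nu|u\big\|_1\le\big(q^d\,2^{-N(\Gamma-\eta/2)}\big)^{1/2}\le2^{-N\eta/4}.$$

The discarded mass adds at most $2(1-|\nu|)$. This proves (4). □

**Proof of Theorem 1(b):**

*The problem.* Transmitter $k$ has a source uniform on $\mathbb F_q$. The receiver of $W$ is a relay with no source. For each $j\in\mathbb F_q\times\mathcal S$, a node $u_j$ has a binary source of entropy $P(j)$. All sources are independent. There are two sinks.

The rest of the network is one deterministic channel. Its inputs are $T_k\in\mathbb F_q$ from transmitter $k$, a pair $(\hat Y,\hat S)\in\mathbb F_q\times\mathcal S$ from the relay, and a bit $B_j$ from each $u_j$. Put

$$J=(\hat Y-T_1-\dots-T_K,\ \hat S).$$

The first sink receives $(T_1,\dots,T_K)$ and demands the transmitters' sources. The second receives $(J,B_J)$ and demands the sources of all the $u_j$. This channel has no other outputs.

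*Feasibility.* Transmitter $k$ sends its $i$th source symbol over $W$ at time $i$, and again as $T_k$ at time $i+1$. It sends zeros once its block is exhausted. The relay repeats its previous output. The first sink then receives its sources, and $J_2,J_3,\dots$ are i.i.d. with law $P$. Each $u_j$ sees a binary erasure channel of capacity $P(j)$ to the second sink. This suffices when $n=\lfloor(1+\delta)m\rfloor$ and $m$ is large.

*Separated codes.* Consider a separated code with expansion $\rho$ that meets the conditions to within $\delta$. Let $M_k$ be the source block of transmitter $k$. The transmitters receive nothing, so $T_k^n$ and all indices $A_{k,f}$ are functions of $M_k$. Applying (1) at the first sink and using independence gives

$$H(T_k^n)\ge n(\log q-o(1)).\tag{5}$$

The sequence $J^n$ is independent of the sources of the $u_j$. Given $J^n$ and the sources of the other nodes $u_{j'}$, the second sink learns at most one bit about the source of $u_j$ for each $i$ with $J_i=j$. Hence (1) gives

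$$\frac1n\sum_{i=1}^n\Pr(J_i=j)\ge P(j)-o(1)\quad\text{for every }j .$$

Both the left sides and the numbers $P(j)$ sum to 1. So the time-averaged law of $J_i$ tends to $P$.

The sequence $\hat G=(\hat G_f)_f$ equals a function of $(M_1,\dots,M_K)$ except with probability $\delta$. Apply Lemma 4 to all $b\le\rho n$ uses of $W$. Then $\Pr(\hat G\ne\gamma(V))\le(2K+1)\delta$, and by (5),

$$H(T_k^n|V)\ge n(\log q-\rho C-o(1)).\tag{6}$$

The relay's inputs are functions of $\hat G$. Let $(\tilde Y_i,\tilde S_i)$ be the inputs it would compute from $\gamma(V)$. Let $\tau$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Set

$$Q=(\tau,V),\qquad S=\tilde S_\tau,\qquad Z_1=\tilde Y_\tau-T_{1,\tau},\qquad Z_k=-T_{k,\tau}\quad(k\ge2).$$

By property 1 of Lemma 4, this is a $K$-splitting of some law $\tilde P$. That law is within $(2K+1)\delta$ of the time-averaged law of $J_i$, so $\tilde P\to P$. By (6),

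$$H(Z_k|Q)=\frac1n\sum_iH(T_{k,i}|V)\ge\log q-\rho C-o(1).$$

Let $\delta\to0$. Upper semicontinuity gives $\Gamma_K(P)\ge\log q-\rho C$, that is, $\rho\ge r_K/C$. □

## Appendix 2

**Proof of Theorem 2:**

By Theorem 1, we must decide when $\Gamma_K(P)=H(Z|S)$.

For a generalized erasure, take $Q=S$. Let $Z_1$ be uniform on the coset and let $Z_2,\dots,Z_K$ be uniform on its subgroup. This splitting attains $H(Z|S)$.

Conversely, suppose that a splitting attains $H(Z|S)$. Then (2) holds with equality for every $k$. Fix a value of $Q$ of positive probability, with state $s$. Let $\mu$, $\mu_1$ and $\nu$ be the conditional laws of $Z_1+\dots+Z_K$, of $Z_1$, and of $Z_2+\dots+Z_K$. The second equality in (2) gives $\mu=P_{Z|S=s}$. The first, used for $k=1$ and $k=2$, gives $H(\mu_1)=H(\nu)=H(\mu)$.

Now $\mu=\mu_1*\nu$ is a mixture of translates of $\mu_1$. By strict concavity of entropy, the translate of $\mu_1$ by each point of $\operatorname{supp}\nu$ equals $\mu$. So $\mu$ is invariant under all differences of points of $\operatorname{supp}\nu$. By the same argument, $\mu$ is a translate of $\nu$. Hence $\mu$ is invariant under the subgroup generated by the differences of its own support. Its support lies in one coset of that subgroup, so it is uniform on that coset. □

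**Proof of Theorem 3:**

Fix a code as in the hypothesis. Let $X^n=\sum_kX_k^n$, and let $O$ consist of the receiver's source block and its outputs from channels other than $W$. The receiver does not transmit, so $(Z^n,S^n)$ is independent of the sources, $X^n$ and $O$ jointly. Fano's inequality gives

$$H(X^n|O)\le I(X^n;Y^n,S^n|O)+n\,o(1)\le n(C+o(1)).$$

Run a batch of $N$ copies of the code, with the transmitters storing their inputs to $W$ instead of sending them. No node other than the receiver is affected. By linear source coding with side information [20], there is a linear map with $Nn(C+o(1))$ output bits whose value, together with the $N$ copies of $O$, determines the $N$ copies of $X^n$ with error tending to 0 as $N\to\infty$.

Each transmitter applies this map to its stored inputs. By Lemma 2, the sum of the results is delivered in $Nn(1+o(1))$ uses of $W$. The receiver recovers the copies of $X^n$, draws fresh copies of $(Z^n,S^n)$, and runs its original decoder. This reproduces the original joint law of sources and reconstructions, up to vanishing error.

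Finally, run $B$ batches in consecutive periods of $Nn(1+o(1))$ steps. Send the hash of each batch during the next period, so that $B+1$ periods are used. Take $B$ large, then $N$ large, and fix the randomness as in Lemma 1. □

**Proof of Theorem 4:**

Take an optimal $(K+1)$-splitting with equal conditional entropies, as in the proof of Lemma 3, and merge its last two summands. This shows $\Gamma_K\ge\Gamma_{K+1}$. The construction in the proof of Theorem 2, applied to each value of $Q$, shows $\Gamma_K\ge\Gamma_\infty$.

For the limit, take an optimal $K$-splitting and fix a value of $Q$. Let $\mu_k$ be the conditional law of $Z_k$ and $\mu=\mu_1*\dots*\mu_K$. Let $\Lambda$ be the set of additive characters $\chi$ with $|\hat\mu(\chi)|\ge1/K$, where $\hat\mu(\chi)=\sum_z\mu(z)\chi(z)$. Let $\mathcal A$ be the intersection of their kernels, and let $u_{\mathcal A}$ be uniform on $\mathcal A$. Every Fourier coefficient of $\mu-\mu*u_{\mathcal A}$ has modulus below $1/K$, so

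$$\|\mu-\mu*u_{\mathcal A}\|_\infty\le1/K.\tag{7}$$

For $\chi\in\Lambda$,

$$\sum_k\big(1-|\hat\mu_k(\chi)|^2\big)\le-2\ln|\hat\mu(\chi)|\le2\ln K .$$

Let $Z_k,Z_k'$ be independent with law $\mu_k$. The $k$th summand equals $E[1-\operatorname{Re}\chi(Z_k-Z_k')]$. This is at least $c\Pr(\chi(Z_k-Z_k')\ne1)$, where $c>0$ depends only on $q$. A union bound over $\Lambda$ gives

$$\frac1K\sum_k\Pr(Z_k-Z_k'\notin\mathcal A)\le\frac{2q\ln K}{cK}.$$

For each $k$, some coset of $\mathcal A$ has $\mu_k$-probability at least $\Pr(Z_k-Z_k'\in\mathcal A)$. Therefore $\frac1K\sum_kH(\mu_k)\le\log|\mathcal A|+\eta_K$, where $\eta_K\to0$ depends only on $K$ and $q$.

For each value of $Q$, replace $\mu$ by $\mu*u_{\mathcal A}$, which is a mixture of uniform laws on cosets of $\mathcal A$. This gives a law $P_K$ with $\Gamma_K(P)\le\Gamma_\infty(P_K)+\eta_K$. By (7), $P_K\to P$. The function $\Gamma_\infty$ is upper semicontinuous for the same reason as $\Gamma_K$, so $\Gamma_K(P)\to\Gamma_\infty(P)$.

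If $q$ is prime, the only subgroups are $\{0\}$ and $\mathbb F_q$. In state $s$, the uniform law can receive weight $q\min_zP(z,s)$ and no more. This gives the formula. □

**Proof of Theorem 5:**

The series (3) has positive coefficients. Termwise comparison, using the inequality of arithmetic and geometric means for the first bound, gives

$$\frac1K\sum_k\varphi(t_k)\ge\varphi\Big(\big(\textstyle\prod_kt_k\big)^{1/K}\Big),\qquad \varphi(xy)\le y^2\varphi(x)\tag{8}$$

for arguments in $[0,1]$.

Given a splitting, put $t_k=|E[(-1)^{Z_k}|Q]|$. Then $1-H(Z_k|Q)=E\varphi(t_k)$, and conditional independence gives $E[\prod_kt_k|S]\ge\theta_S$. The function $\psi_K$ is convex, nonnegative and zero at 0, so it is nondecreasing. By (8) and Jensen's inequality, $r_K\ge E\psi_K(\theta_S)$.

For equality, choose for each $s$ a variable $\xi\in[0,1]$ with at most two values, mean $\theta_s$, and $E\varphi(\xi^{1/K})=\psi_K(\theta_s)$. Let $Q=(S,\xi)$. Given $Q$, let the $Z_k$ be independent with $E[(-1)^{Z_k}|Q]=\xi^{1/K}$. Add 1 to $Z_1$ in the states where $\Pr(Z=1|S=s)>1/2$. This splitting attains the bound.

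By (3), $\varphi(\sqrt x)$ is convex, so it equals $\psi_2(x)$. Convexity also gives $\psi_K(x)\le x$. Since $C=E\varphi(\theta_S)$,

$$r_K-C\le\max_{0\le p\le1/2}\big(h(p)-2p\big)=\log\tfrac54,$$

with the maximum at $p=1/5$. Theorem 4 gives $r_\infty=E\theta_S$, so this bound is approached as $K\to\infty$.

For the last claims, put $\theta=1-2p$. Then $r_K=(1-\epsilon)\psi_K(\theta)$ and $C=(1-\epsilon)\varphi(\theta)$. Apply Theorem 1, and note that (8) gives $\varphi(\theta)\le\theta\varphi(\sqrt\theta)$. □

## Appendix 3

**Proof of Theorem 6:**

*Achievability.* Use shared randomness to draw i.i.d. sets $\mathcal I_1,\dots,\mathcal I_N$ with the channel's law. The transmitter puts input symbol $i$ in group $\ell$ if $\max\mathcal I_i=\ell$, and discards it if $\mathcal I_i$ is empty. It pads or truncates group $\ell$ to $\lceil N(\pi_\ell+\eta)\rceil$ symbols. The probability of truncation tends to 0.

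Group $\ell$ is sent in $\lceil N(\pi_\ell+2\eta)/c_\ell\rceil$ channel uses, with a linear code that is reliable at reception probability $c_\ell$. Decoding fails only when the unerased coordinates do not determine the codeword. This is no more likely at a higher reception probability, so receivers $1,\dots,\ell$ all decode group $\ell$. Hence every receiver in $\mathcal I_i$ can output symbol $i$, while the others output an erasure. Since $\eta$ is arbitrary, $W$ is imitable with expansion $\sum_\ell\pi_\ell/c_\ell$, and Lemma 1 applies.

*The problem.* Put $e_\ell=\pi_\ell+\dots+\pi_L$. This is the probability that at least one of receivers $\ell,\dots,L$ gets the input. The transmitter has a source uniform on $\mathbb F_q$, which is demanded by $L$ sinks. Sink $\ell$ has a noiseless link from each of receivers $\ell,\dots,L$, carrying one field symbol or erasure symbol per time step. It also has a separate erasure channel from the transmitter, with reception probability $1-e_\ell$.

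If the receivers forward their outputs, each sink obtains on average one unerased transmitted symbol per time step. Sending independent random linear combinations of the source symbols on all channels shows that the problem is feasible.

*Separated codes.* Consider a separated code that meets the conditions to within $\delta$, using $W$ a total of $b\le\rho n$ times. Let $G_\ell$ be the function of the source block that receiver $\ell$ decodes over all frames. We may assume that $G_\ell$ takes values in the range of the decoder, which has at most $(q+1)^b$ elements. Fano's inequality gives $H(G_\ell|Y_\ell^b)=n\,o(1)$.

Put $F_\ell=(G_\ell,\dots,G_L)$, with $F_{L+1}$ constant. Replacing the decoded indices by their true values changes each sink's distortion by at most $\delta$. The direct channel to sink $\ell$ carries at most $n(1-e_\ell)\log q$ bits. Thus (1) gives

$$H(F_\ell)\ge n(e_\ell\log q-o(1)).\tag{9}$$

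Let $X^b$ be the input to $W$. Let $\mathcal J$ contain each of the $b$ positions independently with probability $c$, and define

$$v_\ell(c)=\frac1cH(X_{\mathcal J}|\mathcal J,F_\ell)=\sum_{i=1}^bH\big(X_i\,\big|\,X_{\mathcal J\cap\{1,\dots,i-1\}},\mathcal J,F_\ell\big).$$

The second expression follows from the chain rule. It shows that $v_\ell$ is nonincreasing in $c$ and lies between 0 and $b\log q$. We have

$$H(F_\ell)-H(F_{\ell+1})\le I(G_\ell;Y_\ell^b|F_{\ell+1})+n\,o(1)=c_\ell\big(v_{\ell+1}(c_\ell)-v_\ell(c_\ell)\big)+n\,o(1).$$

Divide by $c_\ell$ and sum over $\ell$. For $\ell<L$ we have $v_{\ell+1}(c_\ell)\le v_{\ell+1}(c_{\ell+1})$, so the right side is bounded by a telescoping sum. With the convention $1/c_0=0$, we obtain

$$\sum_{\ell=1}^L\Big(\frac1{c_\ell}-\frac1{c_{\ell-1}}\Big)H(F_\ell)\le b\log q+n\,o(1).$$

The coefficients are nonnegative. Substituting (9) and letting $\delta\to0$ gives

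$$\rho\ge\sum_\ell\Big(\frac1{c_\ell}-\frac1{c_{\ell-1}}\Big)e_\ell=\sum_\ell\frac{\pi_\ell}{c_\ell}.\qquad\square$$

## Appendix 4

**Proof of Theorem 7:**

*The problem.* Put $\theta=1-2p$, and let $\sigma\in(0,1)$ be chosen below. Transmitter $k$ has a source of fair bits and a second input $T_k$. A sink receives $T_1,\dots,T_K$ noiselessly and demands these sources. A further node has a binary source of entropy $R=(1-\epsilon)\varphi(\sigma\theta)$ and an input $B$. All sources are independent. The receiver of $W$ demands the last source, and it also observes

$$Y'=B+T_1+\dots+T_K+Z',$$

where $Z'$ is independent Bernoulli$((1-\sigma)/2)$ noise.

Let each transmitter send its source bits on both of its inputs. By adding its two outputs, the receiver obtains $B+Z+Z'$ whenever $W$ does not erase. This channel from $B$ has capacity $R$, so the problem is feasible.

*Separated codes.* Obtain $V$ as in the proof of Theorem 1(b), so that (6) holds. The pair $(V,T^n)$, where $T^n=(T_1^n,\dots,T_K^n)$, is independent of the last source and of $Z'^n$. Replacing $\hat G$ by $\gamma(V)$ changes the distortion by $o(1)$. Hence (1) gives

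$$n(R-o(1))\le n-H\Big(\sum_kT_k^n+Z'^n\,\Big|\,V\Big)\le\sum_{i=1}^n\Big[1-H\Big(\sum_kT_{k,i}+Z_i'\,\Big|\,V,T^{i-1}\Big)\Big].$$

Given $(V,T^{i-1})$, the bits $T_{k,i}$ are independent. Put $t_k=|E[(-1)^{T_{k,i}}|V,T^{i-1}]|$, and let expectations also average over $i$. The last display and (6) become

$$R\le E\,\varphi\Big(\sigma\prod_kt_k\Big)+o(1),\qquad E\varphi(t_k)=1-\frac1nH(T_k^n|V)\le\rho C+o(1).$$

Let $\lambda=\sup_{0<t\le1}\varphi(\sigma t^2)/\varphi(t)$. Taking $t=\sqrt{t_1t_2}$ and using (8),

$$\varphi\Big(\sigma\prod_kt_k\Big)\le\lambda\varphi(t)\le\frac\lambda2\big(\varphi(t_1)+\varphi(t_2)\big).$$

Thus $R\le\lambda\rho C$, that is,

$$\rho\ge\rho_0:=\frac{\varphi(\sigma\theta)}{\lambda\,\varphi(\theta)}.$$

*Choice of $\sigma$.* Put $\beta=\theta\varphi'(\theta)/\varphi(\theta)$. Convexity gives $\varphi(\sigma\theta)/\varphi(\theta)\ge1-(1-\sigma)\beta$. Since $\varphi'(t)\to\infty$ as $t\to1$, there is $t_0<1$ with $\beta_0:=t_0\varphi'(t_0^2)>\beta$.

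For $t\le t_0$, (8) gives $\varphi(\sigma t^2)/\varphi(t)\le t_0^2$. For $t\ge t_0$ and $\sigma\ge t_0$, convexity and $\varphi(t)\le1$ give

$$\varphi(\sigma t^2)\le\varphi(\sigma t)\le\varphi(t)-(1-\sigma)t\varphi'(\sigma t)\le\big(1-(1-\sigma)\beta_0\big)\varphi(t).$$

For $\sigma$ close enough to 1, it follows that $\lambda\le1-(1-\sigma)\beta_0<1-(1-\sigma)\beta$. Hence $\rho_0>1$. □
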